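\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Relative error bounds for the rational Arnoldi solution of
ill-conditioned linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rational Arnoldi method solves $Ax=b$ by evaluating a function of
$Z=(A+\lambda I)^{-1}$, $\lambda>0$. The available field of values bounds for
its error carry a factor $\|A^{-1}\|\,\|b\|$, which can be $\kappa(A)$ times
larger than $\|x\|$. We remove this factor, in exact arithmetic, when the
field of values of $A$ lies in a sector $|\arg z|\le\alpha<\pi/2$ and omits
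$0$. With $\tau=\max\{1,\tan^2\alpha\}$, the relative error after $m$ steps
is at most $(4+3\tau)\,\widehat r^{\,1-m}$. Here $1/\widehat r$ is the
convergence factor of any compact convex set that contains the field of values
of $Z$ and omits $1/\lambda$. The relative error also never exceeds $\tau$,
and this constant is optimal. Finally, for $\mu>0$ and
$m\ge\lceil\mu\rceil+2$, the error is at most
$C(\alpha,\mu)\lambda^{\mu}m^{-2\mu(1-\alpha/\pi)}\|A^{-\mu}x\|$, whatever the
conditioning of $A$. In the worst case, no approximation from the same Krylov
subspaces has a better order.
\end{abstract}

\section{Introduction}

We are concerned with the error of the rational Arnoldi (RA) method, which
Brezinski, Novati and Redivo-Zaglia \cite{BNR} proposed for ill-conditioned
systems
\[
Ax=b,\qquad A\in\mathbb C^{N\times N},\quad b\neq0 .
\]
The method fixes a shift $\lambda>0$, writes the solution as
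\[
x=f(Z)b,\qquad Z=(A+\lambda I)^{-1},\qquad f(z)=\frac{z}{1-\lambda z},
\]
and takes for $x_m$ the Arnoldi approximation to $f(Z)b$ from
$K_m=\mathrm{span}\{b,Zb,\dots,Z^{m-1}b\}$. We put $E_m=x-x_m$, use the
Euclidean norm, and assume exact data and exact arithmetic. As in \cite{BNR},
the field of values $F(A)$ is assumed to lie in the open right half-plane
$\mathbb C^+$.

Let $\Omega\supseteq F(Z)$ be an ellipse, symmetric about the real axis and
to the left of $1/\lambda$. Let $\psi$ be its exterior conformal map, and
define $\widehat r>1$ by $\psi(\widehat r)=1/\lambda$. The main theorem of
\cite[Section 3]{BNR} states that, for $m$ large enough,
\begin{equation}\label{old}
\|E_m\|\le 4eC\,\frac{\widehat r}{\widehat r-1}\,
\frac{\|b\|}{\lambda^2\psi'(\widehat r)}\,\frac{m+1}{\widehat r^{\,m}},
\qquad C=11.08 .
\end{equation}
Here $C$ is Crouzeix's constant. It was lowered to $1+\sqrt2$ in \cite{CrP},
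and recently to $2$ by Jin and by Lorist and Schwenninger (see \cite{LoS}).
A better estimate follows from the work of Beckermann and Reichel \cite{BR}.
For any convex $\Omega$, they bound the Arnoldi error by $4\|b\|$ times the
error of best polynomial approximation, on the unit disk, of the Faber
preimage of $f$. For our $f$ and $\Omega$ this reads
\begin{equation}\label{BR}
\|E_m\|\le\frac{4\,\widehat r}{\widehat r^{\,2}-1}\,
\frac{\|b\|}{\lambda^2\psi'(\widehat r)}\,\frac1{\widehat r^{\,m}},
\qquad m\ge1 ,
\end{equation}
and it is the best bound of this type known to us.

The right-hand sides of (\ref{old}) and (\ref{BR}) are both at least
$\|A^{-1}\|\,\|b\|\,\widehat r^{\,-m}$ (Remark \ref{compare}). For a
discretized equation of the first kind, $\|b\|$ is usually comparable to
$\|A\|\,\|x\|$. The bounds then predict a relative error of order
$\kappa(A)\widehat r^{\,-m}$ at best, where $\kappa(A)$ is the condition
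number. For the problems that motivate the method, they do not even exclude
that $x_m$ is many orders of magnitude larger than $x$.

We show that the factor $\kappa(A)$ is not needed. Since $F(A)$ is compact,
it lies in a sector $|\arg z|\le\alpha<\pi/2$. With
\[
\tau=\max\{1,\tan^2\alpha\},
\]
Theorem \ref{main} gives, for every $m\ge1$ and every compact convex
$\Omega\supseteq F(Z)$ that omits $1/\lambda$,
\begin{equation}\label{new}
\frac{\|E_m\|}{\|x\|}\le
\min\Big\{\tau,\ \frac{4+3\tau}{\widehat r^{\,m-1}}\Big\}.
\end{equation}
Once $\widehat r^{\,m-1}\ge6$, the constant $4+3\tau$ can be replaced by $8$,
regardless of $\alpha$. For severely ill-conditioned problems $\widehat r$
may be so close to $1$ that geometric decay is of little use. For this case
Theorem \ref{smooth} gives an algebraic rate in terms of $\|A^{-\mu}x\|$,
with a constant that depends only on $\alpha$ and $\mu$.

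Results of this kind have a long history in the Hermitian case. Hestenes and
Stiefel \cite{HS} proved that the Euclidean error of conjugate gradients
decreases, and Nemirovskii and Polyak \cite{NP} obtained rates under source
conditions (see also \cite{Ha}). Grimm \cite{Gr} and Kindermann \cite{Ki}
extended the latter theory to rational Krylov methods for the normal
equations. Near-optimality of the Lanczos method for matrix functions is
studied in \cite{CP}. The theory of \cite{NP,Ha,Gr,Ki} uses orthogonal
polynomials on the real line, which are not available for nonsymmetric $A$.
For general matrices, Chen and Meurant \cite{CM} compare the Galerkin and
minimal residual methods; their result concerns the smallest residual up to
step $m$, whereas we bound the error at every step. Our main new tools are
two comparisons between the projected and the original problem, Propositions
\ref{comp} and \ref{neg}.

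The plan is as follows. Section \ref{s2} recasts the RA method as a Galerkin
method and gives a representation of its error. Section \ref{s3} proves
(\ref{new}). Section \ref{s4} treats smooth solutions, and Section \ref{s5}
contains the lower bounds.

\section{The Arnoldi approximation and its error}\label{s2}

For $0\le\alpha<\pi/2$ let $S_\alpha=\{\rho e^{i\theta}:\rho\ge0,\
|\theta|\le\alpha\}$. We call a matrix $G$ \emph{$\alpha$-sectorial} if
$F(G)\subset S_\alpha\setminus\{0\}$. This property passes to $G^{-1}$, and to
$W^HGW$ when $W$ has full column rank. Throughout, $A$ is $\alpha$-sectorial.
We write $\Pi_n$ for the polynomials of degree at most $n$, and noninteger
powers are principal powers.

The Arnoldi algorithm produces the orthonormal basis $V_m=[v_1,\dots,v_m]$ of
$K_m$, with $v_1=b/\|b\|$, and the Hessenberg matrix $H_m=V_m^HZV_m$. The RA
approximation is $x_m=\|b\|V_mf(H_m)e_1$. The algorithm stops at the first
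index $m^*$ for which $K_{m^*}$ is invariant under $Z$. Then $x_{m^*}=x$, and
we always assume $m\le m^*$.

It is convenient to work with
\[
B=I-\lambda Z=A(A+\lambda I)^{-1},\qquad
\Lambda=\Big\{\frac a{a+\lambda}:a\in S_\alpha\Big\}\cup\{1\}.
\]
The set $\Lambda$ is $[0,1]$ if $\alpha=0$. Otherwise it is the intersection
of two disks, a lens with vertices $0$ and $1$. In both cases it is compact
and convex, and $z\in\Lambda$ implies $z\in S_\alpha$, $|z|\le1$ and
$|1-z|\le1$.

\begin{lemma}\label{lens}
The matrices $B$ and $I-B$ are $\alpha$-sectorial, and $F(B)\subseteq\Lambda$.
\end{lemma}

\begin{proof}
The claim for $I-B=\lambda(A+\lambda I)^{-1}$ is clear. Let
$v=(A+\lambda I)u$ with $\|u\|=1$, and put $a=u^HAu$ and
$\epsilon=\|Au\|^2-|a|^2\ge0$. Then
\[
\frac{v^HBv}{v^Hv}=\frac{|a|^2+\lambda a+\epsilon}{|a+\lambda|^2+\epsilon}.
\]
This is a convex combination of $a/(a+\lambda)$ and $1$, and its real part is
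positive.
\end{proof}

Let $B_m$ be the compression of $B$ to $K_m$, that is, the operator on $K_m$
whose matrix in the basis $V_m$ is $I-\lambda H_m$. Then
$F(B_m)\subseteq F(B)$. Since $1+\lambda f(z)=(1-\lambda z)^{-1}$, we have
\begin{equation}\label{y}
y:=B^{-1}b=b+\lambda x,\qquad y_m:=B_m^{-1}b=b+\lambda x_m,\qquad
y-y_m=\lambda E_m .
\end{equation}
Thus $y_m$ is the Galerkin approximation to $y$ from $K_m$. Note that
$\lambda\|x\|\le\|y\|$, because $\re x^Hb>0$.

\begin{lemma}\label{rep}
For $P\in\Pi_m$ and $\re t\ge0$,
\begin{multline}\label{shift}
P(-t)\big[(B+tI)^{-1}b-(B_m+tI)^{-1}b\big]\\
=P(B)(B+tI)^{-1}b-P(B_m)(B_m+tI)^{-1}b .
\end{multline}
In particular, if $P\in\Pi_m$, $p\in\Pi_{m-1}$ and $P(0)=p(0)=1$, then
\begin{equation}\label{id}
\lambda E_m=P(B)y-P(B_m)y_m,\qquad E_m=p(B)x-p(B_m)x_m .
\end{equation}
\end{lemma}

\begin{proof}
It is standard that $q(B)b=q(B_m)b$ for all $q\in\Pi_{m-1}$. The choice
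$q(z)=(P(-t)-P(z))/(z+t)$ gives (\ref{shift}), and $t=0$ gives the first
identity in (\ref{id}). For the second take $P(z)=(1-z)p(z)$, and use
$(I-B)y=\lambda x$ and $(I-B_m)y_m=\lambda x_m$.
\end{proof}

\section{Error analysis}\label{s3}

Let $\Omega$ be a compact convex set with more than one point. Let $\phi$ be
the conformal map of its exterior onto $\{|w|>1\}$ with
$\phi(\infty)=\infty$ and $\phi'(\infty)>0$, and let $\psi=\phi^{-1}$. The
Faber polynomial $\Phi_n$ is the polynomial part of $\phi^n$ at infinity. We
shall use the following facts, due to Beckermann and to K\"ovari and
Pommerenke; see also \cite{BC}.

\begin{theorem}[\cite{Be,KP}]\label{faber}
Let $n\ge1$. If $F(X)\subseteq\Omega$, then $\|\Phi_n(X)\|\le2$; in
particular $|\Phi_n|\le2$ on $\Omega$. If $z\notin\Omega$, then
$|\Phi_n(z)|\ge|\phi(z)|^n-1$.
\end{theorem}

By (\ref{id}), it remains to control $x_m$ in terms of $x$. We start with a
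property of Galerkin approximations of a quadratic form. Inequality
(\ref{two}) below belongs to the circle of results of Li and Sze \cite{LS},
who determined the possible values of such ratios for sectorial matrices. We
give a direct proof.

\begin{lemma}\label{gal}
Let $G$ be $\alpha$-sectorial, let $W$ have full column rank, and let $v$ be a
vector. Put $\sigma=v^HG^{-1}v$ and $\sigma'=v^HW(W^HGW)^{-1}W^Hv$. Then
$|\sigma-\sigma'|\le\tau|\sigma|$.
\end{lemma}

\begin{proof}
We first show that, for all vectors $u_1,u_2$,
\begin{equation}\label{two}
|u_1^HGu_2|\,|u_2^HGu_1|\le\tau\,|u_1^HGu_1|\,|u_2^HGu_2| .
\end{equation}
For $\alpha=0$ this is the Cauchy--Schwarz inequality. For $\alpha>0$ we have
$G=e^{i\alpha}P+e^{-i\alpha}Q$ with the positive semidefinite matrices
\[
P,Q=\frac12\Big(\frac{\re G}{\cos\alpha}\pm\frac{\im G}{\sin\alpha}\Big).
\]
Put $p=u_1^HPu_2$, $q=u_1^HQu_2$, $P_j=u_j^HPu_j$, $Q_j=u_j^HQu_j$ and
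$\chi=\cos2\alpha$. The left-hand side of (\ref{two}) is the modulus of
\[
e^{2i\alpha}|p|^2+e^{-2i\alpha}|q|^2+2\re(p\bar q).
\]
This modulus is convex in the real number $\re(p\bar q)\in[-|pq|,|pq|]$, and
at the endpoints it equals $|p|^2+|q|^2\pm2\chi|pq|$. Since $|p|^2\le P_1P_2$
and $|q|^2\le Q_1Q_2$, it is at most
\[
P_1P_2+Q_1Q_2+|\chi|(P_1Q_2+Q_1P_2)\le
\prod_{j=1}^2\big(P_j^2+Q_j^2+2|\chi|P_jQ_j\big)^{1/2},
\]
by the Cauchy--Schwarz inequality for a positive definite form on
$\mathbb R^2$. Now $|u_j^HGu_j|^2=P_j^2+Q_j^2+2\chi P_jQ_j$, so (\ref{two})
follows if $\chi\ge0$. If $\chi<0$, each bracket is at most
$\frac{1+|\chi|}{1-|\chi|}|u_j^HGu_j|^2=\tan^2\alpha\,|u_j^HGu_j|^2$, and
(\ref{two}) follows again.

Next let $z=G^{-1}v$, $z'=W(W^HGW)^{-1}W^Hv$ and $u=\sigma'z-\sigma z'$. We
have $z'^HGz'=z'^HGz=\overline{\sigma'}$ and $u^HGz=u^Hv=0$. Hence
\[
u^HGu=-\sigma\,u^HGz',\qquad z'^HGu=(\sigma'-\sigma)\overline{\sigma'} .
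\]
If $\sigma'=0$ the lemma is trivial, so let $\sigma'\neq0$. If $u=0$, then
$\sigma=\sigma'$. Otherwise $u^HGu\ne0$, and so $u^HGz'\neq0$. Apply
(\ref{two}) to $u,z'$ and divide by $|\sigma'|\,|u^HGz'|$.
\end{proof}

In the Arnoldi basis, the error is dominated by the solution component by
component.

\begin{proposition}\label{comp}
For $1\le j\le m^*$,
\[
|v_j^HE_m|\le\tau\,|v_j^Hx|,\qquad \lambda|v_j^HE_m|\le\tau\,|v_j^Hy| .
\]
In particular, $\|E_m\|\le\tau\|x\|$.
\end{proposition}

\begin{proof}
The space $K_{m^*}$ is invariant under $A$ and contains $x$ and $y$. After
restricting to it and scaling $b$, we may assume that $N=m^*>m$, $v_j=e_j$
and $b=e_1$. Then $B$ is upper Hessenberg. We write $[u]_j=e_j^Hu$. Both
claims are trivial for $j>m$, since then $[x_m]_j=[y_m]_j=0$.

The Galerkin condition and the Hessenberg form give $By_m=b-\rho e_{m+1}$ for
some scalar $\rho$. If $\rho=0$ then $E_m=0$, so let $\rho\ne0$. From
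$y-y_m=\rho B^{-1}e_{m+1}$ we obtain
\[
[y]_{m+1}=\rho\sigma,\qquad \sigma:=e_{m+1}^HB^{-1}e_{m+1}\ne0 .
\]
Fix $j\le m$, and let $W=[e_{j+1},\dots,e_N]$ and $u=[y_m]_j\,y-[y]_j\,y_m$.
The rows of $B$ with index larger than $j$ vanish in the columns with index
smaller than $j$. Moreover $[u]_j=0$ and $W^Hb=0$. Therefore
\[
(W^HBW)W^Hu=W^HBu=\rho\,[y]_j\,W^He_{m+1} .
\]
It follows that $[u]_{m+1}=\rho[y]_j\sigma'$, where
$\sigma'=e_{m+1}^HW(W^HBW)^{-1}W^He_{m+1}$. On the other hand, the definition
of $u$ gives $[u]_{m+1}=[y_m]_j\rho\sigma$. Thus
\begin{equation}\label{ratio}
[y_m]_j=\frac{\sigma'}{\sigma}\,[y]_j ,
\end{equation}
and Lemma \ref{gal} yields $\lambda|[E_m]_j|\le\tau|[y]_j|$. Since
$[y]_j=\lambda[x]_j$ for $j\ge2$, only the first component of $x$ remains.

Let $Q=I-V_mV_m^H$. Then $A+\lambda Q=Z^{-1}-\lambda V_mV_m^H$, so that
$(A+\lambda Q)ZV_m=V_m(I-\lambda H_m)$. Hence
$V_m^H(A+\lambda Q)^{-1}V_m=f(H_m)$, and
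\[
[x_m]_1=e_1^H(A+\lambda Q)^{-1}e_1,\qquad [x]_1=e_1^HA^{-1}e_1 .
\]
These are the numbers $\sigma'$ and $\sigma$ of Lemma \ref{gal} for
\[
G=\begin{pmatrix}A&0\\0&\lambda I\end{pmatrix},\qquad
W=\begin{pmatrix}I\\Q\end{pmatrix},\qquad
v=\begin{pmatrix}e_1\\0\end{pmatrix}.
\]
So $|[E_m]_1|\le\tau|[x]_1|$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $A$ be $\alpha$-sectorial and $\tau=\max\{1,\tan^2\alpha\}$. Let $\Omega$
be a compact convex set, not a single point, with $F(Z)\subseteq\Omega$ and
$1/\lambda\notin\Omega$, and let $\widehat r=|\phi(1/\lambda)|$. Put
\[
\eta_n=\min\Big\{\tau,\ \frac4{\widehat r^{\,n}-3}\Big\}\quad\text{if }
\widehat r^{\,n}>3,\qquad \eta_n=\tau\quad\text{otherwise}.
\]
Then, for every $m\ge1$,
\begin{equation}\label{mainb}
\|E_m\|\le\eta_{m-1}\|x\|,\qquad \|E_m\|\le\eta_m\|x+b/\lambda\| .
\end{equation}
Moreover $\eta_n\le(4+3\tau)\,\widehat r^{\,-n}$ for all $n\ge0$, and
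$\eta_n\le8\,\widehat r^{\,-n}$ if $\widehat r^{\,n}\ge6$.
\end{theorem}

\begin{proof}
Proposition \ref{comp} gives both inequalities in (\ref{mainb}) with $\tau$ in
place of $\eta_{m-1}$ and $\eta_m$. Let $n=m-1\ge1$, and use (\ref{id}) with
$p(z)=\Phi_n((1-z)/\lambda)/\Phi_n(1/\lambda)$. Since
$F(H_m)\subseteq F(Z)\subseteq\Omega$, Theorem \ref{faber} gives
\[
(\widehat r^{\,n}-1)\|E_m\|\le2\|x\|+2\|x_m\|\le4\|x\|+2\|E_m\| .
\]
Thus $(\widehat r^{\,n}-3)\|E_m\|\le4\|x\|$, which proves the first
inequality. The second follows in the same way, with $n=m$, from the first
identity in (\ref{id}). Finally, $(\widehat r^{\,n}-3)\eta_n\le4$ implies
$\widehat r^{\,n}\eta_n\le4+3\tau$, and $4/(\widehat r^{\,n}-3)\le
8\,\widehat r^{\,-n}$ when $\widehat r^{\,n}\ge6$.
\end{proof}

\begin{remark}\label{compare}\rm
Let $\Omega$ be an ellipse as in the Introduction, so that
$\psi(w)=\gamma w+c_0+c_1/w$ with $|c_1|\le\gamma$. Its distance from
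$1/\lambda$ is
$\delta=\psi(\widehat r)-\psi(1)=(\widehat r-1)(\gamma-c_1/\widehat r)$, and
so $(\widehat r-1)\psi'(\widehat r)\le2\delta$. Hence the right-hand sides of
(\ref{old}) and (\ref{BR}) are at least
\[
2eC(m+1)\frac{\|b\|}{\lambda^2\delta}\,\widehat r^{\,-m}
\qquad\text{and}\qquad
\frac{\|b\|}{\lambda^2\delta}\,\widehat r^{\,-m},
\]
respectively. From $\|(\lambda^{-1}I-Z)^{-1}\|\le1/\delta$ we get
\[
\frac1{\lambda^2\delta}\ge\|A^{-1}+\lambda^{-1}I\|\ge\|A^{-1}\|,\qquad
\frac{\|b\|}{\lambda^2\delta}\ge\|x+b/\lambda\| .
\]
So, when $\widehat r^{\,m}\ge6$, Theorem \ref{main} is always better than
(\ref{old}), and it recovers (\ref{BR}) up to a factor $8$ even for the least
favourable $b$. When $\widehat r^{\,m-1}\ge6$, it is smaller than (\ref{BR})
by a factor of at least
\[
\frac{\|A^{-1}\|\,\|b\|}{8\,\widehat r\,\|x\|}
=\frac{\kappa(A)}{8\,\widehat r}\cdot\frac{\|Ax\|}{\|A\|\,\|x\|}.
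\]
\end{remark}

\begin{remark}\rm
Let $A$ be Hermitian positive definite, with extreme eigenvalues
$\lambda_1<\lambda_N$ and $\kappa=\lambda_N/\lambda_1$. For the shift
$\lambda=\sqrt{\lambda_1\lambda_N}$ recommended in \cite{BNR} and
$\Omega=F(Z)$, Theorem \ref{main} gives
\[
\frac{\|E_m\|}{\|x\|}\le
7\left(\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}\right)^{m-1},\qquad m\ge1 .
\]
This factor was obtained in \cite{BNR} as an asymptotic rate. Here it governs
the relative error from the first step on, with an absolute constant.
\end{remark}

\section{The case of smooth solutions}\label{s4}

We now bound the error in terms of $\|A^{-\mu}x\|$. In this section $\mu>0$,
\[
s=\mu+1,\qquad k=\lceil s\rceil,\qquad m\ge k+1,
\]
and $C$ denotes constants that depend only on $\alpha$ and $\mu$. We use the
theorem of Crouzeix and Palencia \cite{CrP} in the following form: if $g$ is
analytic in a neighbourhood of $F(X)$, then
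\begin{equation}\label{cr}
\|g(X)\|\le3\max_{F(X)}|g| .
\end{equation}

The next result compares negative powers of $B_m$ and $B$. For Hermitian $B$,
inequalities of this kind come from the sign of the error in Gauss
quadrature. The scale $h$ in the proof plays the role of the reciprocal slope
of the residual polynomial at $0$ in \cite{NP,Ha}. In place of the
orthogonality argument used there, we extrapolate with respect to a shift, a
device used for computational purposes in \cite{BRRS}.

\begin{proposition}\label{neg}
Let $c=(I-B)^kb\in K_m$. Then $\|B_m^{-s}c\|\le C\|B^{-s}c\|$.
\end{proposition}

\begin{proof}
Put $w=B^{-s}c$, and note that $c=(I-B_m)^kb$. Let
$\theta_1,\dots,\theta_m\in\Lambda\setminus\{0\}$ be the eigenvalues of $B_m$,
ordered by increasing modulus. Define
\[
R(z)=\prod_{j=1}^m\Big(1-\frac z{\theta_j}\Big),\qquad
\frac1h=\sum_{j=1}^{m-k}\frac1{|\theta_j|},\qquad\text{so that}\quad
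\sum_{j=1}^m\frac1{|\theta_j|}\le\frac{k+1}h .
\]
We use the norm $|u|_B=(\re u^HBu)^{1/2}$. Since
$B=(\re B)^{1/2}(I+iT)(\re B)^{1/2}$ with $T$ Hermitian and
$\|T\|\le\tan\alpha$, we have
\begin{equation}\label{cont}
|u^HBv|\le\sec\alpha\,|u|_B|v|_B .
\end{equation}

\emph{Step 1: shifted errors.} For $\re t\ge0$ let
$d(t)=(B+tI)^{-1}c-(B_m+tI)^{-1}c$, and let $d=d(0)$. Apply (\ref{shift}) with
$P(z)=(1-z)^k$, and then with $P=R$, for which $R(B_m)=0$. This gives
$d=R(B)B^{-1}b$ and
\[
d(t)=\omega(t)(B+tI)^{-1}Bd,\qquad \omega(t)=\frac{(1+t)^k}{R(-t)} .
\]
Let $\beta=\pi/2-\alpha$ and $|\arg t|\le\beta$. Then $\re(t/\theta_j)\ge0$
and $|\theta_j|\le1$, so $|1+t/\theta_j|\ge\max\{1,|t|\}\ge|1+t|/2$. For real
$t>0$ we also have $|1+t/\theta_j|\ge1+t\cos\alpha/|\theta_j|$. Using the $k$
factors with $j>m-k$ to absorb $(1+t)^k$, we find
\[
|\omega(t)|\le2^k\quad(|\arg t|\le\beta),\qquad
|\omega(t)|\le\frac{2^kh}{t\cos\alpha}\quad(t>0).
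\]
By (\ref{cont}), the vector $u=(B+tI)^{-1}Bd$ satisfies
\[
|u|_B^2+(\re t)\|u\|^2=\re u^HBd\le\sec\alpha\,|u|_B|d|_B .
\]
Hence $|u|_B\le\sec\alpha\,|d|_B$ and
$(\re t)\|u\|^2\le\frac14\sec^2\alpha\,|d|_B^2$. We conclude that
\begin{align}
|d(t)|_B&\le2^k\sec^2\alpha\,\frac ht\,|d|_B&&(t>0),\label{d1}\\
\|d(t)\|&\le Ch^{-1/2}|d|_B&&(|\arg t|\le\beta,\ \re t\ge h).\label{d2}
\end{align}

\emph{Step 2: a bound for $|d|_B$.} Let $t_0=2^{2k+1}h\sec^3\alpha$ and
$\Theta(z)=\prod_{j=1}^kjt_0/(z+jt_0)$. The partial fraction expansion
\[
\frac{1-\Theta(z)}z=\sum_{j=1}^k\frac{a_j}{z+jt_0},\qquad
a_j=(-1)^{j-1}\binom kj,
\]
shows that the vector $u=\sum_ja_j(B_m+jt_0I)^{-1}c\in K_m$ satisfies
\[
B^{-1}c-u=\Theta(B)B^{s-1}w+\sum_{j=1}^ka_jd(jt_0).
\]
Since $Bd\perp K_m$, we have $d^HBd=(B^{-1}c-u)^HBd$. By (\ref{cont}),
(\ref{d1}) and $\sum|a_j|\le2^k$,
\[
|d|_B\le\sec\alpha\,|B^{-1}c-u|_B\le
\sec\alpha\,|\Theta(B)B^{s-1}w|_B+\tfrac12|d|_B .
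\]
For $\re z>0$ we have $|\Theta(z)|\le\min\{1,kt_0/|z|\}^k$, and so
$|z^a\Theta(z)|\le(kt_0)^a$ for $0\le a\le k$. Use this with $a=s-1$ and
$a=s$, together with (\ref{cr}) and $|v|_B^2\le\|v\|\,\|Bv\|$. The result is
\begin{equation}\label{d3}
|d|_B\le Ch^{s-1/2}\|w\| .
\end{equation}

\emph{Step 3: conclusion.} Let $g(z)=(z+2h)^{-s}$, and let $\Gamma$ consist of
the two rays $h+\rho e^{\pm i\beta}$, $\rho\ge0$, oriented upwards. The cut
$[2h,\infty)$ of $(2h-t)^{-s}$ lies to the right of $\Gamma$, and the spectra
of $-B$ and $-B_m$ lie to its left. By Cauchy's formula,
\[
g(B)c-g(B_m)c=\frac1{2\pi i}\int_\Gamma(2h-t)^{-s}d(t)\,dt .
\]
Since $s>1$, we have $\int_\Gamma|2h-t|^{-s}|dt|=Ch^{1-s}$. By (\ref{d2}) and
(\ref{d3}), the integral has norm at most $C\|w\|$. Also
$\|g(B)c\|=\|g(B)B^sw\|\le3\|w\|$ by (\ref{cr}). Hence
$\|g(B_m)c\|\le C\|w\|$.

The operator $B_m^{-1}$ is $\alpha$-sectorial. Its real part is positive
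definite, with trace $\sum_j\re(1/\theta_j)\le(k+1)/h$. Therefore
$|z|\le(k+1)\sec\alpha$ on $F(hB_m^{-1})$, and (\ref{cr}) gives
$\|(I+2hB_m^{-1})^s\|\le C$. It remains to observe that
$B_m^{-s}c=(I+2hB_m^{-1})^sg(B_m)c$.
\end{proof}

To obtain an explicit rate we need the conformal map $\phi_\Lambda$ of the
exterior of $\Lambda$. Put
\[
\nu=2(1-\alpha/\pi)\in(1,2].
\]
The function $v=(-z/(1-z))^{1/\nu}$ maps this exterior onto $\re v>0$ and
sends $\infty$ to $1$. Hence $|\phi_\Lambda|=|(1+v)/(1-v)|$, and in particular
\begin{equation}\label{green}
\Big|\phi_\Lambda\Big(\frac{-t}{1-t}\Big)\Big|=
\frac{1+t^{1/\nu}}{1-t^{1/\nu}},\qquad0<t<1 .
\end{equation}
The exponent $\nu$ is the classical one for polynomial approximation at a
corner, and it is familiar from the theory of sublinear convergence of
iterations \cite{Ne}. The polynomial in the next proof is a simple variant of
Dzyadyk's kernels. What is new is that the RA iterates attain this rate, in
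the Euclidean norm and at every step $m\ge k+1$.

\begin{theorem}\label{smooth}
Let $A$ be $\alpha$-sectorial, $\mu>0$, $k=\lceil\mu\rceil+1$ and $m\ge k+1$.
Then, with constants that depend only on $\alpha$ and $\mu$,
\begin{equation}\label{sm1}
\|E_m\|\le C\lambda^\mu\|A^{-\mu}x\|
\min_{\substack{p\in\Pi_{m-k}\\p(0)=1}}\ \max_{z\in F(B)}|z|^\mu|p(z)|
\end{equation}
and
\begin{equation}\label{sm2}
\|E_m\|\le C\lambda^\mu\,m^{-2\mu(1-\alpha/\pi)}\,\|A^{-\mu}x\| .
\end{equation}
\end{theorem}

\begin{proof}
With $P(z)=(1-z)^kp(z)$, the first identity in (\ref{id}) becomes
\[
\lambda E_m=p(B)B^\mu\,B^{-s}c-p(B_m)B_m^\mu\,B_m^{-s}c .
\]
By (\ref{cr}) and Proposition \ref{neg},
$\lambda\|E_m\|\le C\|B^{-s}c\|\max_{F(B)}|z|^\mu|p(z)|$. Since
$(I-B)B^{-1}=\lambda A^{-1}$, we have
$B^{-s}c=\lambda^s(I-B)^{k-s}A^{-\mu}x$. Lemma \ref{lens} and (\ref{cr}) give
$\|(I-B)^{k-s}\|\le3$, and (\ref{sm1}) follows.

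For (\ref{sm2}), let $\ell=k-1$ and $n=\lfloor(m-k)/\ell\rfloor+1$, so that
$n\ge m/k^2$. Put $t=(3/(4n))^\nu$ and $\xi=-t/(1-t)$. Then
$|\xi|\le4n^{-\nu}$, and $|\phi_\Lambda(\xi)|^n\ge e^{3/2}>4$ by
(\ref{green}). Let $\Phi_n$ be the Faber polynomial of $\Lambda$, and let
\[
q(z)=\frac{\Phi_n(z)-\Phi_n(\xi)}{z-\xi}\in\Pi_{n-1}.
\]
By Theorem \ref{faber}, $|\Phi_n(\xi)|>3$ and $|\Phi_n|\le2$ on $\Lambda$. So,
for $z\in\Lambda$,
\[
\Big|\frac{q(z)}{q(0)}\Big|\le
\frac{|\Phi_n(\xi)|+2}{|\Phi_n(\xi)|-2}\,\frac{|\xi|}{|z-\xi|}
\le\frac{5|\xi|}{\max\{|z|,|\xi|\}} .
\]
The polynomial $p=(q/q(0))^\ell$ lies in $\Pi_{m-k}$ and has $p(0)=1$. Since
$\ell\ge\mu$, it satisfies $|z|^\mu|p(z)|\le5^\ell|\xi|^\mu\le Cm^{-\nu\mu}$
on $\Lambda\supseteq F(B)$.
\end{proof}

\begin{remark}\rm
The RA method was introduced as an alternative to Riley's iteration
\cite{Ri}, whose error after $m$ steps is $(\lambda Z)^mx$. For
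$A=(\lambda/m)I$ this error has norm at least
$e^{-1}\lambda^\mu m^{-\mu}\|A^{-\mu}x\|$. Thus, for the same number of solves
with $A+\lambda I$, the RA method improves the worst-case exponent by the
factor $\nu>1$.
\end{remark}

\section{Sharpness of the bounds}\label{s5}

We first show that the constant $\tau$ cannot be lowered at any step.

\begin{proposition}\label{tau}
Fix $\alpha$, $\lambda$ and $m$. Over all real $\alpha$-sectorial matrices $A$
of order $m+1$ and all $b$, both $\|E_m\|/\|x\|$ and
$\|E_m\|/\|x+b/\lambda\|$ have supremum $\tau$.
\end{proposition}

\begin{proof}
By Proposition \ref{comp} and $\lambda\|x\|\le\|y\|$, it suffices to show that
the supremum of $\|y-y_m\|/\|y\|$ is at least $\tau$. Take $a=0$ or
$0<a<\tan\alpha$, a small $\epsilon>0$, and
\[
G=I+\epsilon\sum_{j=1}^m(e_{j+1}e_j^T+e_je_{j+1}^T)
+a(e_{m+1}e_m^T-e_me_{m+1}^T).
\]
This matrix is either symmetric positive definite or $\alpha'$-sectorial with
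$\alpha'<\alpha$. Let $D$ be a positive diagonal matrix and $B=\epsilon'DGD$.
For $\epsilon'>0$ small enough, $B^{-1}-I$ is $\alpha$-sectorial, and hence so
is $A=\lambda(B^{-1}-I)^{-1}$. This $A$ satisfies $I-\lambda Z=B$.

Take $b=e_1$, so that $K_m=\mathrm{span}\{e_1,\dots,e_m\}$. Up to a common
scalar factor, $y=D^{-1}w$ and $y_m=D^{-1}w'$, where $w=G^{-1}e_1$ and $w'$ is
its Galerkin approximation from $K_m$. By Cramer's rule, no component of $w$
vanishes. If the $j$-th diagonal entry of $D$ tends to $0$ and the others
equal $1$, then
\[
\|y-y_m\|/\|y\|\to\big|1-[w']_j/[w]_j\big| .
\]
For $j=m+1$ the limit is $1$. For $j=m$, apply (\ref{ratio}) to $G$. Here
$\sigma'=1$, and $\sigma\to1/(1+a^2)$ as $\epsilon\to0$, so the limit tends to
$a^2$. Finally let $a\to\tan\alpha$.
\end{proof}

Consequently, the best constant that can replace $4+3\tau$ in Theorem
\ref{main} lies between $\tau$ and $7\tau$.

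The rates are also optimal, for every way of choosing an approximation from
$K_m$. The argument is the $L^2$ form of the Bernstein--Walsh inequality.

\begin{proposition}\label{low}
Fix $\alpha$, $\lambda$ and $m$.

{\rm(i)} Let $\Omega\subset\{(a+\lambda)^{-1}:a\in S_\alpha\setminus\{0\}\}$
be compact and convex, with more than one point. There are a diagonal
$\alpha$-sectorial $A$ with $F(Z)\subseteq\Omega$ and a vector $b\ne0$ such
that
\[
\|x-u\|\ge\widehat r^{\,-m}\|x+b/\lambda\|\ge\widehat r^{\,-m}\|x\|
\qquad\text{for all }u\in K_m .
\]

{\rm(ii)} There are a diagonal $\alpha$-sectorial $A$ and a vector $b\neq0$
such that, for all $\mu>0$,
\[
\|x-u\|\ge\tfrac13\,(\lambda/2)^\mu(2m)^{-\nu\mu}\|A^{-\mu}x\|
\qquad\text{for all }u\in K_m .
\]
\end{proposition}

\begin{proof}
(i) Let $p\in\Pi_m$ with $p(1/\lambda)=1$. The function $p(\psi(w))/w^m$ is
analytic in $|w|>1$, including infinity, and continuous up to $|w|=1$. Apply
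Poisson's formula at $w=\phi(1/\lambda)$ and the Cauchy--Schwarz inequality.
This gives a probability measure $\eta$ on $\partial\Omega$, independent of
$p$, such that $\int|p|^2d\eta\ge\widehat r^{\,-2m}$. The integral depends
only on finitely many moments of $\eta$. By Carath\'eodory's theorem we may
therefore replace $\eta$ by a probability measure with finitely many nodes
$z_j\in\partial\Omega$ and weights $\pi_j$.

Take $Z=\mathrm{diag}(z_j)$, $y=(\sqrt{\pi_j})$ and $b=(I-\lambda Z)y$. For
$u\in K_m$ we can write $b+\lambda u=q(Z)b$ with $q\in\Pi_{m-1}$. Then
$\lambda(x-u)=p(Z)y$, where $p(z)=1-(1-\lambda z)q(z)$. Hence
$\lambda\|x-u\|\ge\widehat r^{\,-m}\|y\|$.

(ii) Let $t=(2m)^{-\nu}$ and $\Lambda'=\frac12(t+(1-t)\Lambda)$. By convexity,
$\Lambda'\subset\Lambda\setminus\{0,1\}$, so (i) applies to
$\Omega=(1-\Lambda')/\lambda$. By (\ref{green}),
\[
\widehat r^{\,m}=\Big(\frac{2m+1}{2m-1}\Big)^m\le3 .
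\]
The eigenvalues of $A$ have the form $\lambda z/(1-z)$ with $z\in\Lambda'$,
so their moduli are at least $\lambda t/2$. Thus
$\|x\|\ge(\lambda t/2)^\mu\|A^{-\mu}x\|$, and the claim follows from (i).
\end{proof}

For $\Omega$ as in (i), the worst case of $\|E_m\|/\|x+b/\lambda\|$ over
$\alpha$-sectorial matrices with $F(Z)\subseteq\Omega$ therefore lies between
$\widehat r^{\,-m}$ and $(4+3\tau)\widehat r^{\,-m}$ for every $m$. It lies
between $\widehat r^{\,-m}$ and $8\widehat r^{\,-m}$ as soon as
$\widehat r^{\,m}\ge6$. Part (ii) shows that (\ref{sm2}) is optimal up to the
value of $C$.

\section{Conclusions}

For sectorial matrices, the conditioning of $A$ enters the relative error
bound (\ref{new}) only through the convergence factor $1/\widehat r$. It does
not enter the bound (\ref{sm2}) for smooth solutions at all. If
$\alpha\le\pi/4$, no RA iterate is farther from $x$ than the zero vector is,
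and this fails for every larger angle. We do not claim that the constants
other than $\tau$ are optimal. The analysis also leaves aside rounding errors
and noise in $b$, both of which affect the practical choice of $\lambda$
discussed in \cite{BNR}.

\end{document}
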